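# Local Pricing Achieves a Strong Price of Anarchy of $1+O(1/\sqrt K)$ in Liquid P2P Energy Sharing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer (P2P) energy sharing, households form coalitions of at most $K$ members, operate their PVs and batteries jointly, and divide the bill by a fixed cost-sharing mechanism. Chau, Elbassioni and Zhou measured the inefficiency of stable coalition structures by the strong price of anarchy (SPoA). Their logarithmic bounds assume monotone costs, and energy costs are not monotone. We show that in their energy model a suitable mechanism makes the SPoA for savings *decrease to one* as $K$ grows.

We assume a common bound on the users' power. A market is *liquid* if it has at least about $K\ln K$ users, and pooling all of them saves a fixed fraction of the most that this bound permits. (1) For $K\ge3$, every local, budget balanced mechanism without cyclic preferences has SPoA at least $K/2$, and at least $3/2$ on liquid markets. (2) We give an anonymous local pricing mechanism under which every stable structure of a liquid market attains a $1-O(1/\sqrt K)$ fraction of the savings of the grand coalition, for every time horizon. (3) An approximately stable structure for this mechanism always exists and can be found in polynomial time. (4) For $K\ge25$, a non-anonymous variant always has an exactly stable structure, also computable in polynomial time, and has SPoA $1+O(1/\sqrt K)$ on liquid markets. (5) Unless P = NP, this rate is optimal among all mechanisms whose stable structures can be found in polynomial time.

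## 1 Introduction

Sharing platforms usually fix a rule for dividing costs and leave the users to choose their partners. The rule then determines which groups form, and hence how much is saved. This paper asks how much of the possible saving a well-designed rule can secure when the shared resource is energy.

### 1.1 P2P Energy Sharing

The grid charges more for imported energy than it pays for exported energy. Households can therefore save by netting their flows and coordinating their batteries. Chau, Elbassioni and Zhou [1] modeled such agreements as coalitions of at most $K$ users, whose cost is the value of a linear program over $T$ time slots. On data from a field trial, they found stable coalitions of two or three households to be close to optimal.

The worst-case efficiency of this game was not determined. The logarithmic bounds in [1, 2] require that adding a member never lowers the cost of a coalition, whereas a household with surplus solar energy often does lower it.

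### 1.2 Modeling Decentralized Coalition Formation

We keep the framework of [1]. A mechanism divides the cost of each coalition using only the data of its members. A coalition structure is stable if no group of at most $K$ users can form a coalition that each of them strictly prefers.

Two features make efficiency hard to obtain. First, a deviating group cannot negotiate its transfers. A profitable coalition may fail to form because the mechanism gives one member too little. Second, $T$ is typically far larger than $K$, so a coalition cannot be expected to balance supply and demand in every slot.

Our mechanism lets each coalition compute its own prices, with a slight pull towards the midpoint of the grid tariffs. A pull of strength $1/\sqrt K$ distorts each bill by $O(1/\sqrt K)$. It also limits the influence of one user on a coalition of $K$ active traders to $O(1/\sqrt K)$. These two facts force all but $K$ users of a stable structure to do almost as well as they would at one market-wide price.

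**Contributions.** Let $\Delta$ be the largest saving per user that the power bound permits. Liquid instances are defined in Section 4.

1. We show that mechanisms without cyclic preferences, for which the algorithm of [1] is designed, cannot approach the optimum (Theorem 1).
2. We introduce *damped pricing*. If there are at least $K\mathcal H_K$ users, where $\mathcal H_K$ is the $K$-th harmonic number and $K\ge4$, every stable structure loses at most $3\Delta/\sqrt K$ per user against the grand coalition (Theorem 2).
3. We give a variant, *hosted pricing*, which has the same order of loss and always admits an exactly stable structure when $K\ge25$ (Theorem 3).
4. We prove matching lower bounds: an unconditional one against the grand coalition, and one assuming P ≠ NP against the best $K$-coalition structure (Theorem 4).
5. We give a decentralized algorithm that forms the required structures in time polynomial in the input size and $K$ (Theorem 5).

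| Mechanism | Existence guarantee | Utility-based SPoA, $\frac12$-liquid instances |
|---|---|---|
| Local, no cyclic preferences | stable | $\ge 3/2$ |
| Damped pricing (anonymous) | $O(\Delta/\sqrt K)$-stable | $1+O(1/\sqrt K)$ |
| Hosted pricing | stable | $1+O(1/\sqrt K)$ |
| Any, if P ≠ NP | stable, found in polynomial time | $1+\Omega(1/\sqrt K)$ |

*Table 1: Summary of results for budget balanced mechanisms and large $K$.*

## 2 Related Work

### 2.1 Coalition Formation and Game Theory

The closest works are [1] and its predecessor by Chau and Elbassioni [2]. They study equal-split, proportional-split, egalitarian and Nash bargaining mechanisms. These mechanisms have no cyclic preferences, so a stable structure can be built greedily, as in Farrell and Scotchmer [3]. Pycia [4] and Alcalde-Unzu et al. [5] relate guaranteed stability to the alignment of preferences, for rules that divide a coalition's total output.

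Competitive prices give core allocations of market games, by Shapley and Shubik [6] and Owen [7]. Conversely, allocations that no small coalition can block are nearly competitive; see Mas-Colell [8] and, on the effectiveness of small groups, Wooders [9]. Barman and Echenique [10] show that coalitions of size $O(h^2\ell/\varepsilon^2)$ suffice for accuracy $\varepsilon$, given $\ell$ goods and $h$ types with strongly concave utilities.

In those results a blocking coalition redistributes freely. Mas-Colell's Walrasian objections [11] are closer in spirit to our argument, because there a coalition blocks at competitive prices, but they concern a continuum of agents. In our setting both the existing and the blocking coalitions are small, each is bound to one prescribed division, and the bounds are independent of the numbers of goods and types.

We borrow several techniques. Lemma 2 is the stability argument for regularized minimization of Bousquet and Elisseeff [12]. Lemma 4 adapts the envy-cycle elimination of Lipton et al. [13], and is akin to the dimension-free Tverberg theorem of Adiprasito et al. [14]. One step of Lemma 5 removes users one at a time, as in [2]. Our algorithm uses merge and split operations, as do Apt and Witzel [15].

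### 2.2 P2P Energy

Han, Morstyn and McCulloch [16] study core allocations for a single coalition of prosumers with storage. Chen et al. [17] show that a bidding mechanism in one market approaches the social optimum as that market grows. Fabi et al. [18] design pricing rules for a given community. The formation of several communities is studied by Vaishampayan and Kamgarpour [19] and Rickard et al. [20]. We know of no earlier mechanism for coalitions of bounded size whose worst stable outcome has a vanishing loss, uniformly in the population and the horizon.

## 3 Model and Notations

### 3.1 General Coalition Formation Model

There is a set $\mathcal N$ of $n$ users. A coalition $G\subseteq\mathcal N$ has cost $C(G)$, and $C_i=C(\{i\})$ is the standalone cost of user $i$. The *saving* of $G$ is
$$v(G)=\sum_{i\in G}C_i-C(G).$$
A *coalition structure* $\mathcal P$ is a partition of $\mathcal N$ into coalitions of size at most $K$.

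### 3.2 Cost-Sharing Mechanisms

A mechanism assigns a payment $p_i(G)$ to each $i\in G$, or equivalently a utility $u_i(G)=C_i-p_i(G)$. All our mechanisms are *budget balanced*: $\sum_{i\in G}u_i(G)=v(G)$.

A mechanism is *local* if the utilities in $G$ depend only on public parameters and on the identities and data of the members of $G$. It is *anonymous* if it does not use identities.

### 3.3 Stable Coalition Structures

Let $u_i(\mathcal P)$ be the utility of $i$ in its coalition of $\mathcal P$. For $\varepsilon\ge0$, the structure $\mathcal P$ is *$\varepsilon$-stable* if every nonempty $G$ with $|G|\le K$ has a member $i$ with
$$u_i(G)\le u_i(\mathcal P)+\varepsilon .$$
One may read $\varepsilon$ as a switching cost. *Stable* means $0$-stable, which is the notion used in [1].

Draw an arc from $G$ to $G'$ whenever a common member strictly prefers $G'$. A mechanism has *no cyclic preferences* if this digraph on the coalitions of size at most $K$ is always acyclic.

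### 3.4 Strong Price of Anarchy

Let $u(\mathcal P)=\sum_{G\in\mathcal P}v(G)$ and $C(\mathcal P)=\sum_{G\in\mathcal P}C(G)$. A social optimum $\mathcal P^*$ maximizes $u(\mathcal P)$. For a given mechanism, define
$$\mathsf{SPoA}^u_K=\sup\frac{u(\mathcal P^*)}{u(\hat{\mathcal P})},\qquad \mathsf{SPoA}^C_K=\sup\frac{C(\hat{\mathcal P})}{C(\mathcal P^*)}.$$
The suprema range over instances with a positive optimal value and their stable structures $\hat{\mathcal P}$.

## 4 Application to P2P Energy Sharing

### 4.1 Energy Costs and Prices

User $i$ chooses import and export schedules $(f_i^+,f_i^-)$ from a nonempty polytope $X_i\subseteq\mathbb R_+^T\times\mathbb R_+^T$. The polytope is given by linear constraints, possibly with auxiliary variables, that describe the user's demand, PV and battery.

Let $\mathsf C^+,\mathsf C^-,\mathsf C_{\rm s}\ge0$ be the consumption tariff, the feed-in tariff and the service fee. Each netted unit saves $\sigma=\mathsf C^+-\mathsf C^--\mathsf C_{\rm s}$, which we assume is positive. With $f^\pm_G=\sum_{i\in G}f_i^\pm$, the cost of a coalition is
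$$C(G)=\min_{(f_i^+,f_i^-)\in X_i}\ \sum_{t=1}^T\Big(\mathsf C^+f^+_G(t)-\mathsf C^-f^-_G(t)-\sigma\min\{f^+_G(t),f^-_G(t)\}\Big).\tag{1}$$
Problem (EP) of [1] takes this form after its net-metering variables are optimized out.

A *battery-free* user has a fixed net export $x_i(t)$. It exports the positive part and imports the negative part. For such users,
$$v(G)=\frac\sigma2\sum_{t=1}^T\Big(\sum_{i\in G}|x_i(t)|-\Big|\sum_{i\in G}x_i(t)\Big|\Big).\tag{2}$$

Write $\|x\|^2=\frac1T\sum_t x(t)^2$. We assume a public *power bound* $W>0$, such as a connection rating, with $\|f_i^--f_i^+\|\le W$ for every feasible schedule. Put
$$\Delta=\sigma TW/2 .$$

A vector $\theta\in\Theta=[-1,1]^T$ represents the prices $\pi_t=\mathsf C^-+\sigma(1+\theta_t)/2$. The gain of user $i$ from unlimited trading at these prices is
$$g_i(\theta)=C_i-\min_{(f^+,f^-)\in X_i}\sum_t\big((\pi_t+\mathsf C_{\rm s})f^+(t)-\pi_tf^-(t)\big).$$
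The following lemma is standard duality, as in [6, 7].

**Lemma 1.** *Each $g_i$ is convex and $\Delta$-Lipschitz with respect to $\|\cdot\|$, and $\min_\Theta g_i=0$. Moreover,*
$$v(G)=\min_{\theta\in\Theta}\sum_{i\in G}g_i(\theta).\tag{3}$$
*Hence $0\le g_i\le2\Delta$ on $\Theta$, $0\le v(G)\le|G|\Delta$, and $v$ is monotone and superadditive.*

In particular, $u(\mathcal P^*)\le v(\mathcal N)\le n\Delta$. An instance is **$\gamma$-liquid** if
$$n\ge K\mathcal H_K\qquad\text{and}\qquad v(\mathcal N)\ge\gamma n\Delta .$$
We write $\mathsf{SPoA}^u_K(\gamma)$ for the SPoA over these instances.

### 4.2 Pricing Mechanisms

In this subsection money is measured in units of $\Delta$. Let $\kappa=1/\sqrt K$ and define the *damped gain*
$$h_i(\theta)=g_i(\theta)-\kappa\,(1-\|\theta\|^2).$$
Thus $g_i-\kappa\le h_i\le g_i$ on $\Theta$.

**(1) Damped pricing.** Coalition $G$ solves
$$\Phi(G)=\min_{\theta\in\Theta}\ \max_{\varnothing\ne S\subseteq G}\ \sum_{i\in S}h_i(\theta).\tag{4}$$
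The inner maximum is the sum of the positive $h_i(\theta)$, or the largest $h_i(\theta)$ if none is positive. It is strongly convex, so there is a unique minimizer $\theta^{\rm dp}_G$. Writing $[z]_+=\max\{z,0\}$, set
$$u_i^{\rm dp}(G)=[h_i(\theta_G^{\rm dp})]_++\frac1{|G|}\Big(v(G)-\sum_{j\in G}[h_j(\theta_G^{\rm dp})]_+\Big).$$
The coalition still operates an optimal schedule of (1). Its prices serve only to divide the bill.

**(2) Hosted pricing.** Let $K\ge25$ and $r=\lfloor K/5\rfloor$. Number the users $1,\dots,n$ and call users $1,r+1,2r+1,\dots$ *hosts*. A singleton receives zero. For $|G|\ge2$, the utilities $u^{\rm hp}_i(G)$ are as follows.

- If $G$ has no host, every member except the lowest-numbered one receives $[u_i^{\rm dp}(G)-55\kappa-4/|G|]_+$. The lowest-numbered member receives the rest of $v(G)$.
- If $G$ has a host and a nonempty set $G'$ of non-hosts, the hosts receive zero. Each $i\in G'$ receives $u_i^{\rm dp}(G')+(v(G)-v(G'))/|G'|$.
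- If $G$ has only hosts, its lowest-numbered member receives $v(G)$ and the others receive zero.

Both mechanisms are local and budget balanced. By Lemmas 1 and 3, neither ever charges a user more than the standalone cost. Damped pricing is anonymous.

## 5 Outline of Results

All proofs are in the Appendix. We begin with the limits of the existing approach.

**Theorem 1.** *Let $m$ be an integer with $2\le m\le K-1$. Consider any local, budget balanced mechanism with no cyclic preferences. There is a $\sqrt{2/(m^2+1)}$-liquid, battery-free instance with two time slots and a stable structure $\hat{\mathcal P}$ such that*
$$u(\hat{\mathcal P})\le\frac2{m+1}\,u(\mathcal P^*).$$
*Hence $\mathsf{SPoA}^u_K\ge K/2$ and $\mathsf{SPoA}^u_K(\frac12)\ge\frac32$ for $K\ge3$. If $\mathsf C_{\rm s}\le\mathsf C^-$, then also $\mathsf{SPoA}^C_K=\infty$, even with three slots and positive standalone costs.*

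If the mechanism uses identities, the instance in Theorem 1 includes the choice of which identities are present. The theorem applies to the equal-split, proportional-split, egalitarian and Nash bargaining mechanisms wherever they are defined.

**Theorem 2.** *Let $K\ge4$. Under damped pricing, every $\varepsilon$-stable structure $\hat{\mathcal P}$ satisfies*
$$u(\hat{\mathcal P})\ \ge\ v(\mathcal N)-n\Big(\varepsilon+\frac{2\Delta}{\sqrt K}\Big)-\Delta\sqrt K\,\mathcal H_K .$$

Theorem 5 below shows that such structures exist for $\varepsilon=55\Delta/\sqrt K$ and $K\ge25$. Hosted pricing turns this into exact stability.

**Theorem 3.** *Let $K\ge25$. Under hosted pricing, every instance has a stable structure, and one can be found in time polynomial in the input size and $K$. Every stable structure $\hat{\mathcal P}$ satisfies*
$$u(\hat{\mathcal P})\ \ge\ v(\mathcal N)-\frac{61\,n\Delta}{\sqrt K}-2\Delta\sqrt K\,\mathcal H_K .$$
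*In particular, if $\gamma\sqrt K>63$, then*
$$\mathsf{SPoA}^u_K(\gamma)\le\Big(1-\frac{63}{\gamma\sqrt K}\Big)^{-1}.$$

**Remarks.** The excess cost of a structure equals its lost utility. So if $n\ge K\mathcal H_K$ and $C(\mathcal P^*)\ge\gamma n\Delta$, the cost ratio is at most $1+63/(\gamma\sqrt K)$.

Exact stability has a distributive cost. In the structure we construct, the $\lceil n/r\rceil$ hosts save nothing, and their indifference is what prevents blocking.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for every $K\ge54$, even without batteries.*

*(a) Unless P = NP, every mechanism, local or not, for which a stable structure can always be found in polynomial time has*
$$\mathsf{SPoA}^u_K(\tfrac12)\ge1+c/\sqrt K .$$

*(b) For every $n$, there is an instance with $u(\mathcal P^*)\le v(\mathcal N)-\Delta\big(n/\sqrt{3K}-\sqrt n\big)$.*

Therefore, for each fixed $\gamma\in(0,\frac12]$ and assuming P ≠ NP, the best SPoA of a polynomial-time mechanism on $\gamma$-liquid instances is $1+\Theta(1/\sqrt K)$.

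**Remarks.** The existence and efficiency proofs use only Lemma 1 and the fact that $\Theta$ is a compact convex subset of the unit ball. They therefore hold for every market game of the form (3) with these properties.

The constants 55 and 61 are not optimized and are informative only for large $K$. Appendix A.3 obtains the stability constant 2 when $K$ divides $n$ and users may pay up to $\Delta/\sqrt K$ above their standalone costs.

## 6 Decentralized Coalition Formation Algorithm

Let $K\ge25$, and again take $\Delta=1$. Put $r=\lfloor K/5\rfloor$ and $\eta=\kappa/K$. If $n<5r$, the algorithm Price-Form outputs the single coalition $\mathcal N$.

Otherwise it maintains a nonempty family of disjoint *groups* with sizes in $[r,5r]$, starting from one arbitrary group of size $2r$. The remaining users are *unattached*. The algorithm increases the potential
$$\Psi=\sum_{\text{groups }G}\big(\Phi(G)-\psi(|G|)\big),\qquad \psi(k)=27\kappa k+20\kappa\operatorname{dist}(k,[2r,4r]).$$
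The term $\psi$ keeps a seat free in every group, and it drives out members who contribute too little. Let
$$F(G)=\min_{\theta\in\Theta}\sum_{i\in G}h_i(\theta).$$

A change is *profitable* for an objective if its gain, computed to within $\eta/4$, is at least $3\eta/4$. Thus a profitable change gains at least $\eta/2$, and any other change gains less than $\eta$. Each round performs one operation from the first applicable stage.

1. **Regrouping Stage.** If a group has size $5r$, let $S$ be that group. Otherwise, if a group has size $r$ and another group exists, let $S$ be the union of the two. If $|S|\le4r$, make $S$ one group. If $|S|>4r$, split it into groups $A,B$ whose sizes differ by at most one. Then swap pairs of users between $A$ and $B$ while a swap is profitable for $F(A)+F(B)$.
2. **Moving Stage.** One user joins a group, leaves a group, or switches groups. The sizes must stay in $[r,5r]$, and the move must be profitable for $\Psi$.
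3. **Replacement Stage.** An unattached user replaces a group member, if this is profitable for $\Psi$.
4. **Termination Stage.** Output the groups, with the unattached users as singletons.

Each operation uses the data of at most two current coalitions.

### 6.1 Convergence to an Approximately Stable Coalition Structure

**Theorem 5.** *Let $K\ge25$. Price-Form stops after $O(nK^{3/2})$ rounds and runs in time polynomial in the input size and $K$. Its output $\mathcal P$ has at most $\lceil n/r\rceil$ non-singleton coalitions, each of size at most $K-1$. There is a price vector $\theta^*\in\Theta$ such that*
$$u^{\rm dp}_i(\mathcal P)\ \ge\ g_i(\theta^*)-\frac{55\Delta}{\sqrt K}\qquad\text{for all }i\in\mathcal N.\tag{5}$$
*Hence $\mathcal P$ is $(55\Delta/\sqrt K)$-stable under damped pricing. This remains true against deviating coalitions of any size with arbitrary budget balanced transfers.*

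## 7 Conclusion

In liquid energy sharing markets with bounded power, larger coalitions make decentralized coalition formation almost optimal, provided that bills are based on suitable local prices. The rate $1/\sqrt K$ is the best possible for polynomial-time mechanisms unless P = NP. No local, budget balanced mechanism without cyclic preferences achieves any vanishing rate.

It remains open whether an anonymous local mechanism can combine a vanishing loss with exactly stable structures in every instance. Our results are theoretical, and the performance of damped pricing on field data with small $K$ is untested.

# Appendix

## A Proofs of Theoretical Results

### A.1 Preliminaries

**Proof of Lemma 1.** The $t$-th summand of (1) equals the maximum of $(\pi_t+\mathsf C_{\rm s})f_G^+(t)-\pi_tf_G^-(t)$ over $\pi_t\in[\mathsf C^-,\mathsf C^-+\sigma]$. Exchanging minimum and maximum by the minimax theorem gives (3). The case $G=\{i\}$ gives $\min_\Theta g_i=0$.

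The function $g_i$ is a maximum of affine functions with linear parts $\frac\sigma2\sum_t\theta_t(f^-(t)-f^+(t))$. By Cauchy–Schwarz, each of these is $\Delta$-Lipschitz. Since $\|\theta\|\le1$ on $\Theta$, we obtain $g_i\le2\Delta$ and $g_i(0)\le\Delta$. The other claims follow from (3) and $g_i\ge0$. ∎

From now on $\Delta=1$, except in A.2 and A.5. For the rest of this subsection, $K\ge4$.

For $a\in\mathbb R_+^{\mathcal N}$, let $h_a=\sum_ia_ih_i$ and $F(a)=\min_\Theta h_a$. If $a\neq0$, let $\theta(a)$ be the unique minimizer. We write $|\cdot|$ for the $\ell_1$ norm of a weight vector, and we identify sets with their indicator vectors.

**Lemma 2.** *For $a,a'\in\mathbb R_+^{\mathcal N}$ with $a\ne0$,*
$$F(a')\ge h_{a'}(\theta(a))-\frac{|a'-a|^2}{\kappa|a|}.\tag{6}$$
*If $G'$ arises from $G\neq\varnothing$ by adding, removing or replacing one user, then*
$$F(G')\ge h_{G'}(\theta(G))-\frac1{\kappa|G|}.\tag{7}$$

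*Proof.* Let $\theta\in\Theta$ and $d=\|\theta-\theta(a)\|$. The function $h_a-\kappa|a|\,\|\cdot\|^2$ is convex, so $h_a(\theta)\ge h_a(\theta(a))+\kappa|a|d^2$. Each $h_i$ is Lipschitz on $\Theta$ with constant $1+2\kappa\le2$. Hence
$$h_{a'}(\theta)\ge h_{a'}(\theta(a))+\kappa|a|d^2-2|a'-a|\,d .$$
Minimizing over $d$ gives (6), and thus (7) for additions and removals.

For a replacement of $i$ by $j$, the difference $h_{G'}-h_G=g_j-g_i$ is $2$-Lipschitz. The last term above can then be replaced by $-2d$, which again gives (7). ∎

**Lemma 3.** *Let $G\neq\varnothing$ and $\mathcal A(G)=\{a\in[0,1]^G:|a|\ge1\}$.*

1. *$F(G)\le\Phi(G)\le v(G)\le F(G)+\kappa|G|$, and $\Phi(G)\ge-\kappa$.*
2. *$u_i^{\rm dp}(G)\ge[h_i(\theta_G^{\rm dp})]_+$ for all $i\in G$.*
3. *If $h_i(\theta(G))\ge0$ for all $i\in G$, then $\theta_G^{\rm dp}=\theta(G)$.*
4. *$\Phi(G)=\max_{a\in\mathcal A(G)}F(a)$. Some maximizer $a$ has $\theta(a)=\theta_G^{\rm dp}$, and satisfies $h_i(\theta_G^{\rm dp})\le0$ whenever $a_i<1$.*

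*Proof.* Part 1 follows from (3), (4), $g_i\ge0$ and $g_i-\kappa\le h_i\le g_i$. Part 2 holds because $\sum_{j\in G}[h_j(\theta^{\rm dp}_G)]_+=[\Phi(G)]_+\le v(G)$.

In part 3, the objective of (4) equals $F(G)$ at $\theta(G)$, and it is at least $F(G)$ everywhere.

For part 4, the inner maximum in (4) equals $\max_{a\in\mathcal A(G)}h_a(\theta)$. The function $h_a(\theta)$ is linear in $a$ and convex in $\theta$, so it has a saddle point $(a,\theta_G^{\rm dp})$. This gives the formula for $\Phi(G)$ and the equality $\theta(a)=\theta_G^{\rm dp}$. If $a_i<1$ and $h_i(\theta_G^{\rm dp})>0$, increasing $a_i$ would contradict the saddle property. ∎

Given disjoint sets of users, a *rotation* arranges two or more of the sets in a cycle and moves one user from each set to the next.

**Lemma 4.** *Let $G_1,\dots,G_p$ be disjoint sets of size at least $k\ge1$, and let $\eta\ge0$. Suppose that no rotation increases $\sum_lF(G_l)$ by more than $\eta$. Then some $\theta^*\in\{\theta(G_1),\dots,\theta(G_p)\}$ satisfies*
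$$h_i(\theta^*)\le h_i(\theta(G_l))+\frac1{\kappa k}+\frac\eta2\qquad\text{for all }l\text{ and all }i\in G_l .$$

*Proof.* Draw an arc $G_l\to G_{l'}$ if some $i\in G_l$ has
$$h_i(\theta(G_{l'}))>h_i(\theta(G_l))+\frac1{\kappa k}+\frac\eta2 .$$
Suppose there is a simple directed cycle, of length $\ell\ge2$. Rotate the users who witness its arcs. Each set on the cycle has one member replaced, so by (7) the gain exceeds $\ell\eta/2\ge\eta$, a contradiction.

Hence the digraph is acyclic, and some set $G_l$ has no incoming arc. Take $\theta^*=\theta(G_l)$. ∎

### A.2 Mechanisms without Cyclic Preferences

**Proof of Theorem 1.** Users of type A have net exports $(m,-1)$, and users of type B have $(-1,m)$. Take $W=\sqrt{(m^2+1)/2}$, so that $\Delta=\sigma W$. By (2), a coalition with $x$ users of type A and $y$ of type B saves
$$\sigma\big(\min\{mx,y\}+\min\{my,x\}\big)\le\sigma(x+y).\tag{8}$$

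Fix an integer $n_0\ge K\mathcal H_K$ and a pool with $m(n_0+K)$ users of each type. By acyclicity, there is a coalition none of whose members strictly prefers another coalition in the pool. Remove it, and repeat within the remaining pool until at least $n_0$ users have been removed.

Suppose the removed coalitions contain $x$ users of type A and $y$ of type B in total. Then $n_0\le x+y<n_0+K$. By symmetry, assume $x\ge y$. Let $\mathcal N$ consist of the removed users and $mx-y$ further users of type B from the pool. Let $\hat{\mathcal P}$ consist of the removed coalitions and singletons. By locality, all utilities are the same as in the pool.

We claim that $\hat{\mathcal P}$ is stable. If a coalition $S$ meets a removed coalition, let $G$ be the first one it meets. All of $S$ was available when $G$ was chosen, so no member of $S\cap G$ strictly prefers $S$. If $S$ meets no removed coalition, it has only users of type B. Then $v(S)=0$, so some member does not gain.

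By (8), $u(\hat{\mathcal P})\le2\sigma x$. On the other hand, $n=(m+1)x$, and coalitions with one user of type A and $m$ of type B save $\sigma n$ in total. Thus $u(\mathcal P^*)=v(\mathcal N)=\sigma n=n\Delta/W$. This proves the first claim, and the choices $m=K-1$ and $m=2$ give the two utility bounds.

For costs, take $m=2$ and $\zeta>0$. Add a third slot in which every user demands $(\mathsf C^--\mathsf C_{\rm s}+\zeta)/\mathsf C^+$. Savings are unchanged, so the same construction applies. Now $C_i=\sigma+\zeta$, $C(\mathcal P^*)=\zeta n$ and $C(\hat{\mathcal P})\ge(\zeta+\sigma/3)n$. Let $\zeta\to0$. ∎

### A.3 Damped Pricing

Write $y(S)=\sum_{i\in S}y_i$.

**Lemma 5.** *Let $K\ge4$, $N'\subseteq\mathcal N$, $y\in\mathbb R_+^{N'}$ and $\varepsilon,\beta\ge0$. Suppose every nonempty $S\subseteq N'$ with $|S|\le K$ has a member $i$ with $u_i^{\rm dp}(S)\le y_i+\varepsilon+\beta/|S|$. Then*
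$$v(N')\le y(N')+|N'|\Big(\varepsilon+2\kappa+\frac\beta K\Big)+(\beta+\sqrt K)\,\mathcal H_K .$$

*Proof.* First, every such $S$ has a member $i$ with
$$h_i(\theta(S))\le y_i+\varepsilon+\beta/|S|.\tag{9}$$
Otherwise all $h_i(\theta(S))$ are positive. Parts 2 and 3 of Lemma 3 then give $u_i^{\rm dp}(S)\ge h_i(\theta(S))$ for all $i\in S$, contradicting the hypothesis.

For this member, (7) gives
$$F(S)\le F(S\setminus\{i\})+y_i+\varepsilon+\frac{\beta+\sqrt K}{|S|}.$$
By induction from $F(\varnothing)=0$,
$$F(S)\le y(S)+\varepsilon|S|+(\beta+\sqrt K)\,\mathcal H_{|S|}.\tag{10}$$
If $|N'|\le K$, the lemma follows from (10) and Lemma 3(1).

Otherwise, choose $S\subseteq N'$ of size exactly $K$ that maximizes $F(S)-y(S)$, and let $i\in S$ satisfy (9). Replacing $i$ by any $j\in N'\setminus S$ cannot increase this objective. Since $1/(\kappa K)=\kappa$, inequality (7) gives
$$h_j(\theta(S))-y_j\ \le\ h_i(\theta(S))-y_i+\kappa\ \le\ \varepsilon+\frac\beta K+\kappa .\tag{11}$$
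So one price vector bounds the gains of all users outside $S$. By (3),
$$v(N')\le\sum_{j\in N'}g_j(\theta(S))\le\kappa|N'|+F(S)+\sum_{j\in N'\setminus S}h_j(\theta(S)).$$
Substituting (10) and (11) completes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $N'=\mathcal N$, $y_i=u_i^{\rm dp}(\hat{\mathcal P})\ge0$ and $\beta=0$. ∎

**Remark.** Consider the simpler mechanism
$$\tilde u_i(G)=h_i(\theta(G))+\frac{v(G)-F(G)}{|G|}.$$
It satisfies $\tilde u_i(G)\ge h_i(\theta(G))\ge-\kappa$. Theorem 2 holds for it as well: (9) is immediate, and the rest of the proof does not use $y\ge0$.

If $K$ divides $n$, take a partition into sets of size $K$ that maximizes $\sum F(G)$. Lemma 4 with $\eta=0$ gives $\tilde u_i\ge g_i(\theta^*)-2\kappa$ for every user. By (3), this partition is $2\kappa$-stable.

### A.4 Hosted Pricing

We use Theorem 5, whose proof in A.6 is independent of this subsection. Note that $r\ge K/6$ when $K\ge25$.

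**Proof of Theorem 3.** Let $N'$ be the set of non-hosts. The case $n=1$ is trivial, so assume $N'\neq\varnothing$.

*Existence.* Run Price-Form on $N'$ and add a distinct host to each non-singleton coalition. By Theorem 5, there are enough hosts and no size exceeds $K$. Leave the other hosts alone.

Let $y_i\ge0$ be the resulting utilities under hosted pricing. Each non-host receives at least its damped-pricing utility in the output of Price-Form. Therefore
$$y_i\ge g_i(\theta^*)-55\kappa\qquad(i\in N').$$

Suppose all members of a coalition $S$ strictly gain. They must all receive positive utility, so $|S|\ge2$ and $S$ contains no host. Let $l$ be its lowest-numbered member. Every other $i\in S$ satisfies
$$u_i^{\rm dp}(S)>y_i+55\kappa+\frac4{|S|}\ge g_i(\theta^*)+\frac4{|S|}.$$
We have $u_l^{\rm dp}(S)\ge0$ and $4(|S|-1)/|S|\ge2\ge g_l(\theta^*)$. Summing gives $v(S)>\sum_{i\in S}g_i(\theta^*)$, which contradicts (3).

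*Efficiency.* Let $\hat{\mathcal P}$ be any stable structure, and now put $y_i=u_i^{\rm hp}(\hat{\mathcal P})\ge0$. For $i\in S\subseteq N'$,
$$u_i^{\rm hp}(S)\ge u_i^{\rm dp}(S)-55\kappa-4/|S|.$$
So Lemma 5 applies to $N'$ with $\varepsilon=55\kappa$ and $\beta=4$.

There are at most $6n/K+1$ hosts, and by Lemma 1 each adds at most $2$ to $v$. Since $u(\hat{\mathcal P})\ge y(N')$,
$$v(\mathcal N)-u(\hat{\mathcal P})\le n\Big(57\kappa+\frac{16}K\Big)+(4+\sqrt K)\mathcal H_K+2\le61\kappa n+2\sqrt K\,\mathcal H_K,$$
where the last step uses $K\ge25$. If $n\ge K\mathcal H_K$, the right side is at most $63\kappa n$. The SPoA bound follows from $v(\mathcal N)\ge\gamma n$ and $u(\mathcal P^*)\le v(\mathcal N)$. ∎

### A.5 Lower Bound on SPoA

Let $Y$ be a sum of $q$ uniform, 4-wise independent signs. Then $\mathbb EY^2=q$ and $\mathbb EY^4\le3q^2$, so Hölder's inequality gives
$$\sqrt{q/3}\le\mathbb E|Y|\le\sqrt q .\tag{12}$$

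**Proof of Theorem 4(b).** Use one slot for each vector of net exports in $\{-1,1\}^n$, with $W=1$. By (2) and (12), $v(\mathcal N)\ge\Delta(n-\sqrt n)$. For $|G|\le K$,
$$v(G)\le\Delta\big(|G|-\sqrt{|G|/3}\big)\le\Delta|G|\big(1-1/\sqrt{3K}\big).$$
Sum this over the coalitions of $\mathcal P^*$. ∎

Part (a) uses the following result.

**Proposition (Petrank [21]).** *There are constants $D\in\mathbb N$ and $\delta>0$ for which the following problem is NP-hard. The input is a set $U$ and a family $\mathcal T$ of triples, with each element in at most $D$ triples. The task is to distinguish between two cases:*

- *(Yes) $U$ can be partitioned into triples of $\mathcal T$.*
- *(No) Every family of disjoint triples of $\mathcal T$ misses at least $\delta|U|$ elements.*

**Proof of Theorem 4(a).** Put $b=2\lfloor K/6\rfloor\ge18$ and $\lambda=1/(21\lceil\sqrt K\rceil)$. Then $3b\le K<10b/3$. Create a *block* of $b$ users for each $w\in U$, so that $n=b|U|$. By taking disjoint copies of the input, we may assume $n\ge K\mathcal H_K$. Color $\mathcal T$ greedily with $\chi=3D$ colors so that intersecting triples have different colors.

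*The instance.* We define two random vectors of net exports. The first rewards keeping blocks together, and the second rewards the triples of $\mathcal T$.

- **Type 1.** Fix a decomposition of the complete graph on $b$ vertices into $b-1$ perfect matchings. Choose one matching uniformly and apply it in every block. The two users of each matched pair get net exports $\xi$ and $-\xi$. The signs $\xi$ of all pairs are uniform and 4-wise independent.
- **Type 2.** Choose a color uniformly, and mark one element in each triple of that color. Unmarked elements get uniform, 6-wise independent values $z_w\in\{-1,0,1\}$. Each marked element gets the value in $\{-1,0,1\}$ that makes its triple sum to $0$ modulo $3$. Every user in block $w$ has net export $\lambda z_w$.

Both vectors have uniform sample spaces of polynomial size, by the standard construction from low-degree polynomials over finite fields. Make the outcomes into time slots, repeating them uniformly so that each type occupies half of the slots. Take $W=1$.

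Let $I_1(G)$ and $I_2(G)$ be the values of $\mathbb E\big|\sum_{i\in G}x_i\big|$ under the two types, and put $I=I_1+I_2$. By (2),
$$v(G)=\frac\Delta2\Big(\big(1+\tfrac23\lambda\big)|G|-I(G)\Big).\tag{13}$$
Since $I_1(\mathcal N)=0$ and $I_2(\mathcal N)\le\frac23\lambda n$, the instance is $\frac12$-liquid.

*Whole blocks.* For $A\subseteq U$ with $|A|\le3$, put $J(A)=\mathbb E\big|\sum_{w\in A}z_w\big|$. Given the color, the values on $A$ depend on at most six unmarked values. They are independent and uniform unless $A$ is a triple of that color. In that case their sum is $0$ with probability $7/9$ and $\pm3$ otherwise. Therefore
$$\frac{J(A)}{|A|}=\begin{cases}2/3&\text{if }|A|=1,\\ 4/9&\text{if }|A|=2,\\ 10/27&\text{if }|A|=3,\ A\notin\mathcal T,\\ j^*:=\dfrac{10}{27}-\dfrac4{27\chi}&\text{if }A\in\mathcal T.\end{cases}\tag{14}$$
In the Yes case, grouping the blocks by the triples of the partition gives $\sum_GI(G)=\lambda j^*n$.

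*Arbitrary coalitions.* Let $|G|\le K$, and let $s_w$ be the number of members of $G$ in block $w$. Put $A(G)=\{w:s_w>5b/6\}$. Since $K<10b/3$, we have $|A(G)|\le3$. Define
$$d_w(G)=\begin{cases}b-s_w&\text{if }w\in A(G),\\ s_w&\text{otherwise,}\end{cases}\qquad d(G)=\sum_wd_w(G).$$
In both cases $s_w(b-s_w)/(b-1)\ge d_w(G)/6$.

Under type 1, let $q\le K$ count the matched pairs with exactly one member in $G$. Then $\mathbb Eq=\sum_ws_w(b-s_w)/(b-1)\ge d(G)/6$. By (12),
$$I_1(G)\ge\mathbb E\sqrt{q/3}\ge\frac{\mathbb Eq}{\sqrt{3K}}\ge\frac{d(G)}{6\sqrt{3K}}\ge2\lambda\,d(G).$$
Under type 2, the triangle inequality gives $I_2(G)\ge\lambda bJ(A(G))-\lambda d(G)$. Hence
$$I(G)\ge\lambda b\,J(A(G))+\lambda\,d(G).\tag{15}$$

*The gap.* In any coalition structure the sets $A(G)$ are disjoint. An element $w$ in none of them has $\sum_Gd_w(G)=b$. Sum (15) over the structure and use (14). Every element contributes at least $\lambda bj^*$. It contributes at least $\frac{10}{27}\lambda b$ unless it lies in some $A(G)\in\mathcal T$. So in the No case, every structure satisfies
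$$\sum_GI(G)\ge\lambda n\Big(j^*+\frac{4\delta}{27\chi}\Big).$$

By (13), the optimal utility in the Yes case is at least an explicit number $V$. In the No case it is at most
$$V-\frac{2\delta\lambda}{27\chi}\,n\Delta\ \le\ V-\frac{c\,n\Delta}{\sqrt K},\qquad c=\frac{\delta}{567\chi}.$$
Suppose $\mathsf{SPoA}^u_K(\frac12)<1+c/\sqrt K$. Since $u(\mathcal P^*)\le n\Delta$, every stable structure has utility greater than $u(\mathcal P^*)-cn\Delta/\sqrt K$. Finding one and evaluating its utility would distinguish the two cases in polynomial time. ∎

### A.6 Convergence of the Algorithm

**Proof of Theorem 5.** If $n<5r$, take $\theta^*=\theta^{\rm dp}_{\mathcal N}$. Then (5) follows from Lemma 3(2). Assume now that $n\ge5r$. We use two estimates throughout:
$$\frac1{\kappa r}\le6\kappa,\qquad 7\kappa\le\psi(k+1)-\psi(k)\le47\kappa .$$

*Step 1: Regrouping increases $\Psi$.* The set $S$ has between $2r$ and $6r$ members, and the new groups have sizes in $[2r,4r]$. One old group had size $r$ or $5r$. So the total of $\psi$ falls by at least $20\kappa r$.

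By Lemma 3(1) and superadditivity, the old values of $\Phi$ sum to at most $v(S)\le F(S)+6\kappa r$. If $S$ becomes one group, its new value is $\Phi(S)\ge F(S)$.

Otherwise $2r\le|A|,|B|\le3r$, and no swap gains $\eta$. By Lemma 4, after possibly exchanging the names $A$ and $B$, every $i\in B$ satisfies
$$h_i(\theta(A))\le h_i(\theta(B))+\frac1{2\kappa r}+\frac\eta2\le h_i(\theta(B))+4\kappa .$$
Hence
$$F(S)\le h_S(\theta(A))\le F(A)+F(B)+12\kappa r\le\Phi(A)+\Phi(B)+12\kappa r .$$
In either case $\Psi$ rises by at least $2\kappa r\ge\eta$.

*Step 2: Running time.* Initially $\Psi\ge-\kappa-54\kappa r\ge-3n$, and always $\Psi\le n$. Every round before termination gains at least $\eta/2$. So there are $O(n/\eta)=O(nK^{3/2})$ rounds. Similarly, $-\kappa|S|\le F(A)+F(B)\le|S|$, so each regrouping uses $O(K/\eta)$ swaps.

Each search examines polynomially many candidates. The values $F$ and $\Phi$ are minima over a cube of convex Lipschitz functions that can be evaluated by linear programming. The ellipsoid method [22] computes them to the required accuracy in polynomial time.

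At termination no group has size $5r$. Thus there are at most $n/r$ groups, each of size at most $K-1$. Moreover, a group of size $r$ must be the only group. No feasible move or replacement gains $\eta$ or more.

For each final group $G$, fix weights $a$ as in Lemma 3(4). Call $G$ *saturated* if all its weights equal $1$. In that case $\Phi(G)=F(G)$ and $\theta^{\rm dp}_G=\theta(G)$.

*Step 3: Every group of size greater than $r$ is saturated.* Suppose $G$ is not, and let $i$ be a member of least weight. Then $a_i<1$, $a_i\le|a|/|G|$ and $h_i(\theta_G^{\rm dp})\le0$.

If $\Phi(G)\le0$, then $\Phi(G\setminus\{i\})\ge-\kappa\ge\Phi(G)-\kappa$.

If $\Phi(G)>0$, another member has positive damped gain, and hence weight $1$. Setting $a_i$ to zero therefore gives a vector in $\mathcal A(G\setminus\{i\})$. By Lemma 3(4) and (6),
$$\Phi(G\setminus\{i\})\ge\Phi(G)-a_ih_i(\theta_G^{\rm dp})-\frac{a_i^2}{\kappa|a|}\ge\Phi(G)-\frac1{\kappa|G|}\ge\Phi(G)-6\kappa .$$
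In both cases the departure of $i$ is feasible and gains at least $7\kappa-6\kappa\ge\eta$, a contradiction.

*Step 4: A common price.* Choose any group $G^*$ and put $\theta^*=\theta_{G^*}^{\rm dp}$. We claim that
$$h_j(\theta^*)\le u_j^{\rm dp}(\mathcal P)+54\kappa\qquad\text{for all }j\in\mathcal N.\tag{16}$$
For $j\in G^*$, this follows from Lemma 3(2). Let $j\notin G^*$.

*Case 1: All groups are saturated.* The group $G^*$ has a free seat. By (7) and $\Phi\ge F$, adding $j$ raises its term of $\Psi$ by at least $h_j(\theta^*)-6\kappa-47\kappa$. If $j$ is unattached, this gain is less than $\eta\le\kappa$, which gives (16).

If $j$ belongs to another group $G$, then $|G|>r$, so $j$ may leave. Leaving changes the term of $G$ by at least $-h_j(\theta_G^{\rm dp})-6\kappa+7\kappa$. The switch gains less than $\eta$, so
$$h_j(\theta^*)<h_j(\theta_G^{\rm dp})+52\kappa+\eta .$$
Lemma 3(2) now gives (16).

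*Case 2: Some group is not saturated.* By Step 3 it has size $r$. It is therefore the only group $G^*$, and $j$ is unattached. Let $a$ be its weight vector, let $i$ be a member of least weight, and put $t=|a|/r$. Then
$$1/r\le t\le1,\qquad a_i\le t,\qquad h_i(\theta^*)\le0 .$$
Give $i$ weight $0$ and $j$ weight $t$. The new vector lies in $\mathcal A(G')$, where $G'=(G^*\setminus\{i\})\cup\{j\}$. Its $\ell_1$ distance from $a$ is at most $2t$. By Lemma 3(4) and (6),
$$\Phi(G')-\Phi(G^*)\ge t\,h_j(\theta^*)-\frac{4t^2}{\kappa|a|}\ge t\big(h_j(\theta^*)-24\kappa\big).$$
This replacement gains less than $\eta$. Hence $h_j(\theta^*)<24\kappa+\eta r\le25\kappa$, which gives (16).

*Step 5: Stability.* Since $g_j\le h_j+\kappa$, inequality (16) implies (5). By (3) and (5), every coalition $S$ satisfies
$$v(S)\le\sum_{i\in S}g_i(\theta^*)\le\sum_{i\in S}\big(u_i^{\rm dp}(\mathcal P)+55\kappa\big).$$
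So no division of $v(S)$ improves the utility of every member by more than $55\kappa$. ∎
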